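# Minimax Rates in Prediction of Ordered Random Effects When Both Distributions Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study prediction of the ordered area means in the model $y_i=\theta_i+\sigma_i\xi_i$. The scales $\sigma_i$ are known and lie in a fixed positive range. The law of the random effects and the common law of the standardized errors are both unknown. Suppose that both laws have $k$th absolute moments at most $b_1\cdots b_k$, where $1<b_1\le b_2\le\cdots\le\infty$ and $b_4<\infty$, and let $N=\sum_i(\sigma_i-\bar\sigma)^2$. We prove that, for every design with sufficiently many areas, the minimax prediction mean squared error has exact order $\big(\sum_{k\le\lceil\log(2+N)\rceil}b_k^{-1}\big)^{-2}$. A single predictor, which uses no knowledge of the $b_k$, attains this order for all such sequences. For sub-Gaussian laws the order is $1/\log(2+N)$. When the two laws have separate moment bounds, uniformly consistent prediction is possible if and only if $N\to\infty$ and at least one of the two bounds satisfies Carleman's condition. When the scales are equal and only means and variances are known, the ordered best linear predictor is exactly minimax.

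*Key words and phrases:* Carleman's condition, Deconvolution, Fay–Herriot model, Order statistics, Wasserstein distance.

## 1 Introduction

Consider the area-level model of Fay and Herriot (1979),

$$y_i=\theta_i+\sigma_i\xi_i,\qquad \theta_i=x_i^\top\beta+u_i,\qquad i=1,\dots,m. \tag{1}$$

The scales $\sigma_i$ and the covariates $x_i$ are known. The $u_i$ are iid with a mean zero law $G$. Independently of them, the $\xi_i$ are iid with a law $H$ of mean zero and variance one. The target is the vector of ordered area means $\theta_{(1)}\le\cdots\le\theta_{(m)}$. A predictor $\tilde\theta$ is judged by its prediction mean squared error (PMSE),

$$R_m(\tilde\theta)=m^{-1}E\sum_{i=1}^m(\tilde\theta_{(i)}-\theta_{(i)})^2 .$$

Pfeffermann (2013) describes the place of this problem in small area estimation. Bayesian procedures for it and for related targets were given by Louis (1984), Shen and Louis (1998) and Wright, Stern and Cressie (2003). To avoid specifying $G$ and $H$, Malinovsky and Rinott (2010) shrank the ordered observations linearly. Guha, Roy, Malinovsky and Datta (2016) found the best limiting shrinkage factor and allowed unequal variances. Their formula for the limiting risk also shows the limitation of the method: the risk stays positive unless the standardized responses and the standardized effects have the same law. This leaves the question of how well any predictor can do when $G$ and $H$ are unknown. They also asked for distribution free predictors that account for covariates.

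The question is one of deconvolution in the quadratic Wasserstein distance. For known normal errors and a moment bound on $G$, Dedecker and Michel (2013) showed that the squared distance has minimax order $1/\log m$. Other results for known error laws are in Dedecker, Fischer and Michel (2015) and Rigollet and Weed (2019). Delaigle and Meister (2008) and Soloff, Guntuboyina and Sen (2021) allow the error law to change across observations. For an unknown error law, Gassiat, Le Corff and Lehéricy (2022) use multivariate or replicated observations, and Liang (2025) works with small noise.

Model (1) has neither replicates nor small noise, but unequal scales carry information about $H$. The model is a random coefficient regression on $\sigma_i$, for which Beran and Hall (1992) and Beran and Millar (1994) gave identification results and consistent estimators. Gaillac and Gautier (2021, 2022) studied identification through quasi-analytic classes, and density estimation when a continuous regressor has limited range. The closest work is that of Meister, Stadtmüller and Wagner (2010). They showed that two samples with different error scales can identify the target density without knowledge of the error density, and they obtained nearly optimal rates for estimating it.

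We determine the minimax order of the PMSE for an arbitrary configuration of scales in a fixed positive range. The design enters only through

$$N=\sum_{i=1}^m(\sigma_i-\bar\sigma)^2,\qquad \bar\sigma=m^{-1}\sum_{i=1}^m\sigma_i .$$

Suppose that $G$ and $H$ obey a common sequence of moment bounds, the first four of which are finite. Then the minimax PMSE has the order of the inverse square of the Carleman series of these bounds, stopped after about $\log N$ terms (Theorem 2). The upper and lower bounds agree up to a constant, and one predictor serves for all moment sequences. We assume no densities, no symmetry and no lower bounds on characteristic functions, and the scales need not form groups. With separate moment bounds for $G$ and $H$ we obtain a necessary and sufficient condition for uniform consistency (Theorem 3). Both results allow a fixed number of covariates.

Section 2 states the results and Section 3 constructs the predictor. The longer proofs are in the Appendix.

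## 2 Minimax prediction of ordered random effects

Let $W(G_1,G_2)$ be the quadratic Wasserstein distance. It is the smallest $L^2$ distance between random variables with laws $G_1$ and $G_2$, and it equals the $L^2$ distance between their quantile functions. For a random variable $V$ write $\|V\|_k=(E|V|^k)^{1/k}$.

### 2.1 Equal design variances

We first show that with equal scales the first two moments do not allow any improvement on linear shrinkage in the worst case. Let $\sigma_i=\sigma>0$ and $\theta_i=\mu+u_i$, where $\mu$ and $\sigma_\theta^2=\operatorname{var}(u_i)>0$ are known. Put $\gamma=\sigma_\theta^2/(\sigma_\theta^2+\sigma^2)$.

**Theorem 1.** *Over all $(G,H)$ with the given means and variances, the minimax PMSE equals $\gamma\sigma^2$ for every $m$, and $\gamma y_{(i)}+(1-\gamma)\mu$ is minimax. For each $\varepsilon>0$ there is a finite family of pairs of bounded laws, not depending on $m$, on which every predictor has maximum PMSE at least $\gamma\sigma^2-\varepsilon$.*

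*Proof.* Take $\mu=0$. Sorting two vectors does not increase their distance, so the PMSE of $\gamma y_{(i)}$ is at most $E(\gamma y_1-\theta_1)^2=\gamma\sigma^2$.

For the lower bound take a large integer $L$ and $0<\eta<1$. Put $k=\lfloor\gamma L\rfloor$ and $v=\min\{\sigma_\theta^2/k,\ \sigma^2/(L-k)\}$. Let $V_1,\dots,V_L$ be independent, with $V_l$ equal to each of $\pm(v/\eta^l)^{1/2}$ with probability $\eta^l/2$ and zero otherwise. For a $k$-subset $S$ of $\{1,\dots,L\}$ set

$$u=\sum_{l\in S}V_l+U_1,\qquad \sigma\xi=\sum_{l\notin S}V_l+U_2 .$$

Here $U_1,U_2$ are independent symmetric two-point variables that supply the missing variances. These variances tend to zero as $L\to\infty$. Let $G_S$ be the law of $u$. The law of $u+\sigma\xi$ does not depend on $S$.

Give $S$ the uniform prior. Given the data $y$, let $(S',\theta')$ be an independent copy of $(S,\theta)$. Then $S$, $S'$ and $y$ are independent. For a uniform index $I$, the pair $(\theta_{(I)},\theta'_{(I)})$ is, given $(S,S')$, a coupling of $G_S$ and $G_{S'}$. The Bayes risk is therefore

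$$\tfrac12E(\theta_{(I)}-\theta'_{(I)})^2\ge\tfrac12EW^2(G_S,G_{S'}).$$

Under any coupling of $(V_l)$ with a copy $(V'_l)$, we have $E|V_lV'_l|\le v$ and $E|V_lV'_j|\le v\sqrt\eta$ for $j\ne l$. If $U_1$ is omitted, half the squared distance is thus at least $v(k-|S\cap S'|)-L^2v\sqrt\eta$. The mean of this bound is $kv(1-k/L)-L^2v\sqrt\eta$. Restoring $U_1$ changes $W$ by at most $2\|U_1\|_2$. Letting $\eta\to0$ and then $L\to\infty$ gives $\sigma_\theta^2(1-\gamma)=\gamma\sigma^2$. □

**Remark 1.** The corresponding result for unordered effects is classical, and normal laws are least favorable there (see Malinovsky and Rinott, 2010, Theorem 1). For ordered effects, normal laws are easy: the shrinkage factor $\sqrt\gamma$ has limiting risk zero (Guha et al., 2016). Theorem 1 shows that the minimax value is nevertheless the same in the two problems.

### 2.2 Unequal design variances

We return to model (1), with $\beta$, $G$ and $H$ unknown, under the following conditions.

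- (A1): $0<\sigma_-\le\sigma_i\le\sigma_+<\infty$ for fixed constants $\sigma_-$ and $\sigma_+$.
- (A2): The $x_i$ are nonrandom vectors of fixed dimension $d\ge0$. The parameter $\beta$ ranges over the set where $m^{-1}\sum_i(x_i^\top\beta)^4\le B$, for a fixed $B$.

A *tail sequence* is a sequence $b=(b_k)$ with $1<b_1\le b_2\le\cdots\le\infty$ and $b_4<\infty$. Put

$$M_0=1,\qquad M_k=b_1\cdots b_k,\qquad T_k=\sum_{j=1}^k b_j^{-1}.$$

Let $\mathcal G(b)$ be the set of mean zero laws whose $k$th absolute moment is at most $M_k$ for every $k$. Let $\mathcal H(b)$ consist of the members of $\mathcal G(b)$ with variance one. Moment sequences are log-convex, so every pair $(G,H)$ with finite fourth moments lies in some $\mathcal G(b)\times\mathcal H(b)$. By Carleman's inequality, $T_k\le\sum_{j\le k}M_j^{-1/j}\le eT_k$. Thus $T_k$ is, up to a constant, a partial sum of the Carleman series.

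For tail sequences $a$ and $b$ define the minimax risk

$$R_m^*(a,b)=\inf_{\tilde\theta}\ \sup_{\beta,\ G\in\mathcal G(a),\ H\in\mathcal H(b)}R_m(\tilde\theta),$$

and put

$$n=\lceil\log(2+N)\rceil .$$

In what follows $\hat\theta$ is the predictor of Section 3.1. It is a function of the $(y_i,x_i,\sigma_i)$ alone.

**Theorem 2.** *Assume (A1)–(A2), and let $b$ be a tail sequence. There are positive constants $c,C,m_0$, depending only on $\sigma_-,\sigma_+,d,B,b_1,b_4$, such that for every $m\ge m_0$ and every design,*

$$\frac{c}{T_n^2}\ \le\ R_m^*(b,b)\ \le\ \sup_{\beta,\ G\in\mathcal G(b),\ H\in\mathcal H(b)}R_m(\hat\theta)\ \le\ \frac{C}{T_n^2}.$$

Table 1 lists some cases.

*Table 1: Order of the minimax PMSE for large $N$*

| Tails of $G$ and $H$ | $b_k/b_1$ | $R_m^*(b,b)$ |
|---|---|---|
| bounded | $1$ | $(\log N)^{-2}$ |
| sub-Gaussian | $k^{1/2}$ | $(\log N)^{-1}$ |
| sub-Weibull of index $\alpha>1$ | $k^{1/\alpha}$ | $(\log N)^{-2+2/\alpha}$ |
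| sub-exponential | $k$ | $(\log\log N)^{-2}$ |
| slightly heavier than exponential | $k\log(ek)$ | $(\log\log\log N)^{-2}$ |
| sub-Weibull of index $\alpha<1$ | $k^{1/\alpha}$ | $1$ |

For consistency it is enough that one of the two laws has light tails.

**Theorem 3.** *Consider a sequence of designs satisfying (A1)–(A2), with $m\to\infty$, and let $a$ and $b$ be tail sequences. Then $R_m^*(a,b)\to0$ if and only if*

$$N\to\infty\qquad\text{and}\qquad\sum_{k=1}^\infty(a_k^{-1}+b_k^{-1})=\infty .$$

*In that case the maximum PMSE of $\hat\theta$ tends to zero.*

**Remark 2.** The condition $N\to\infty$ asks for little variation in the scales. It holds whenever their standard deviation is of larger order than $m^{-1/2}$. If $N\ge m^\delta$ for some $\delta>0$, the sub-Gaussian rate is $1/\log m$. This is the order that Dedecker and Michel (2013) found, over a larger class of $G$, for errors known to be normal.

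**Remark 3.** Suppose that $N\to\infty$ and that the errors are sub-exponential of unknown shape. Then $\hat\theta$ is consistent for every $G$ with a finite fourth moment. The roles of the two laws can be exchanged. If both are restricted only by finitely many moments, no predictor is uniformly consistent, whatever the design.

### 2.3 Covariates in small area estimation

The lower bound in Theorem 2 already holds at $\beta=0$. A smoothly distributed regression part makes the problem much easier, and the same predictor benefits from this. Let $P$ be the empirical law of the numbers $x_i^\top\beta$.

**Theorem 4.** *Assume (A1)–(A2) and let $b_k=b_1\sqrt k$. Suppose that $W^2\big(P,\,P_0*\mathcal N(0,\tau^2)\big)\le\delta_m$, where $\tau>0$ and $P_0$ is a law with fourth moment at most $B$. Then, for all $G\in\mathcal G(b)$ and $H\in\mathcal H(b)$,*

$$R_m(\hat\theta)\le C\{(2+N)^{-c}+\delta_m\},$$

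*where $c,C>0$ depend only on $\sigma_-,\sigma_+,d,B,b_1,\tau$.*

Suppose that the $x_i^\top\beta$ are sampled from a nondegenerate normal law, as in the simulations of Guha et al. (2016). For a suitable $B$, the hypotheses on the covariates then hold with $\delta_m=m^{-1/4}$, with probability tending to one. If $N$ grows like a power of $m$, the ordered area means are predicted at a polynomial rate. We do not claim that the exponent is optimal.

## 3 The empirical predictor

### 3.1 Construction

Call $(G,H)$ *admissible* if $G$ is any probability law and $H$ has mean zero and variance one. Characteristic functions are denoted by the corresponding lower case letters. For a function of $t\in\mathbb R$ put

$$\|f\|^2=\int|f(t)|^2(1+t^2)^{-3}\,dt .$$

1. Let $\hat\mu_i$ be the ordinary least squares fitted values from the regression of $y_i$ on $x_i$, and let $\hat P$ be their empirical law. Put $Z_i(t)=\exp\{\mathrm it(y_i-\hat\mu_i)\}$.

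2. Let $J=\lceil(1+N)^{1/3}\rceil$. Group the areas according to the point of the grid $\bar\sigma+\mathbb Z/J$ that is nearest to $\sigma_i$. Within each group, regress $Z_i(t)$ on $(1,\sigma_i)$ by least squares, and call the fitted values $\tilde Z_i(t)$.

3. Choose an admissible pair $(\hat G,\hat H)$ that minimizes $\sum_i\|\tilde Z_i-g(\cdot)h(\sigma_i\,\cdot)\|^2$ to within $1$.

4. Let $A=n^3$. Form $\hat G^A$ by moving the mass of $\hat G$ outside $[-A,A]$ to the nearest endpoint. With $\hat Q$ the quantile function of $\hat P*\hat G^A$, set
$$\hat\theta_{(i)}=m\int_{(i-1)/m}^{i/m}\hat Q(v)\,dv .$$

The fitted vectors in Step 3 form a separable set, so the choice can be made measurably from a countable list. This step is a minimum distance fit in the spirit of Beran and Millar (1994). Step 2 makes its total error depend on $N$ and not on $m$.

### 3.2 Accuracy

For two admissible pairs put

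$$\Delta(r,t)=g_1(t)h_1(rt)-g_2(t)h_2(rt).$$

Call the pairs *$\varepsilon$-close* if there are $\sigma_-\le s<s'\le\sigma_+$ such that

$$\|\Delta(s,\cdot)\|+\|\Delta(s',\cdot)\|\le\varepsilon\,(s'-s). \tag{2}$$

The two scales may be arbitrarily near each other. The first proposition reduces every design to (2), and the second turns (2) into a bound for $g_1-g_2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the quantities listed in Theorem 2 and may change from line to line.

**Proposition 1.** *Assume (A1)–(A2), $N\ge1$ and $(G,H)\in\mathcal G(b)\times\mathcal H(b)$. With probability at least $1-CN^{-1/6}$, the pairs $(G,H)$ and $(\hat G,\hat H)$ are $2N^{-1/4}$-close.*

**Proposition 2.** *Let $(G_1,H_1)\in\mathcal G(b)\times\mathcal H(b)$. Let $(G_2,H_2)$ be any admissible pair that is $e^{-\ell}$-close to it, where $\ell\ge1$ is an integer. Let $p$ minimize $b_k/k^2$ over $1\le k\le\ell$. Then*

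$$|g_1(t)-g_2(t)|\le Ce^{-cp}\qquad\text{for }|t|\le cp/b_p, \tag{3}$$

$$|g_1(t)-g_2(t)|\le Ce^{-cT_\ell}\qquad\text{for }|t|\le cT_\ell. \tag{4}$$

No tail condition is placed on the second pair. This is why the predictor does not need to know $b$.

If $\Delta$ vanished at both scales, the ratio $\rho=h_2/h_1$ would satisfy $\rho(st)=\rho(s't)$, and iteration toward the origin would give $\rho=1$ near zero. A comparison of two scales is the basis of Meister et al. (2010), and a similar iteration appears in Theorem 2 of Guha et al. (2016). For the sharp rate the iteration must start at high frequencies, where it can meet zeros of $g_1$ and $h_1$. We therefore run it along a ray in the complex plane that avoids the zeros. We then return to the real line and extend the range of frequencies by the method of Bang (1953), which produces the Carleman sum.

## 4 Conclusion

Under (A1)–(A2) and a common tail sequence, the minimax order for ordered random effects is fixed by the dispersion $N$ of the known scales and the Carleman series of the moment bounds. With equal scales the minimax risk does not tend to zero. A small amount of dispersion, together with light tails for either law, makes uniformly consistent prediction possible.

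The results rely on two features of model (1): the errors share one standardized law, and the law of $u_i$ does not depend on $\sigma_i$. We have not determined sharp constants, nor the exact rate when the two tail sequences differ. Step 3 is a nonconvex minimization, and we have not studied its computation or its performance in simulations.

## Appendix

We write $\operatorname{sinc}z=(\sin z)/z$. Since $1/b_k$ is nonincreasing, $T_k/k$ is nonincreasing and $T_k\le k$.

### Proof of Proposition 1

Put $\mu_i=x_i^\top\beta$, $Z_i^0(t)=e^{\mathrm it(y_i-\mu_i)}$ and $F_i(t)=EZ_i^0(t)=g(t)h(\sigma_it)$. Step 2 applies a nonrandom orthogonal projection $\Pi$ of rank at most $CJ$, so that

$$\tilde Z-F=\Pi(Z-Z^0)+\Pi(Z^0-F)+(\Pi F-F).$$

We bound the sum over $i$ of the squared norms for each of the three terms.

The first sum is at most $C\sum_i(\hat\mu_i-\mu_i)^2$, whose mean is at most $Cd$. The variables $Z_i^0(t)-F_i(t)$ are independent and centered, with variance at most one, so the second sum has mean at most $CJ$.

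For the third, let $s_i$ be the grid point nearest to $\sigma_i$. Then $|\sigma_i-s_i|\le\min(1/J,|\sigma_i-\bar\sigma|)$. The second derivative of $g(t)h(rt)$ in $r$ is at most $t^2$ in modulus. Comparison with the linear Taylor polynomial at $s_i$ bounds the third sum by $C\sum_i(\sigma_i-s_i)^4\le CN/J^2$.

Let $\Delta$ refer to $(G,H)$ and $(\hat G,\hat H)$, and put $K=\sum_i\|\Delta(\sigma_i,\cdot)\|^2$. Step 3 gives $K\le4\sum_i\|\tilde Z_i-F_i\|^2+2$. Hence $EK\le CN^{1/3}$, and $K\le N^{1/2}$ with probability at least $1-CN^{-1/6}$. Now

$$\sum_{i,j}\big\{\|\Delta(\sigma_i,\cdot)\|^2+\|\Delta(\sigma_j,\cdot)\|^2\big\}=2mK,\qquad\sum_{i,j}(\sigma_i-\sigma_j)^2=2mN .$$

So for some $i,j$ with $\sigma_i\ne\sigma_j$, the expression in braces is at most $(K/N)(\sigma_i-\sigma_j)^2$. When $K\le N^{1/2}$, these two scales satisfy (2) with $\varepsilon=2N^{-1/4}$. □

### Proof of Proposition 2

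The proof uses Lemmas 1–3, which are stated and proved after it. Let $u_j\sim G_j$ and $\xi_j\sim H_j$, $j=1,2$, be independent.

*Step 1: Truncation.* The choice of $p$ gives $b_p\le b_k(p/k)^2$ for all $k\le\ell$. In particular, $\sum_{p<k\le\ell}1/b_k\le p/b_p\le T_p$. Therefore

$$b_p\le b_1p^2,\qquad b_p^k\le M_k(p^k/k!)^2\quad(k\le p),\qquad T_\ell\le2T_p\le2p. \tag{5}$$

If $p$ is bounded by a constant, (3) and (4) are trivial. We may thus take $p$ large. We shall also use

$$p^k/k!\le v^{-k}e^{vp}\qquad(v>0). \tag{6}$$

Let $C_1$ be the constant of Lemma 1 and put $\Lambda=2eC_1b_p$, so that $1\le\Lambda\le Cp^2$. For $V\in\{u_1,\xi_1,u_2,\xi_2\}$ put $\bar V=V\mathbf 1\{|V|\le\Lambda\}$. The variable $Y=|u_1|+|\xi_1|$ has $EY^k\le2^kM_k$. Lemma 1 with $\varepsilon=e^{-p}$ and Markov's inequality give

$$\Pr(|V|>\Lambda)\le Cpe^{-p}. \tag{7}$$

Integrating the bound of Lemma 1, and using (5) and (6) with $v=1/4$, we obtain for $1\le k\le p$

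$$E|\bar V|^k\le C_1^k(1+2EY^k)+Ce^{-p}\Lambda^{k+1/2}\le C^kM_k . \tag{8}$$

Let $\bar g_j,\bar h_j$ be the characteristic functions of the truncated variables, and define $\bar\Delta$ from them. The functions $\bar g_j,\bar h_j$ are entire, equal one at the origin, and are bounded by $e^{\Lambda|z|}$. On the real line they differ from $g_j,h_j$ by at most $Cpe^{-p}$. By the Cauchy–Schwarz inequality and (7), we also have $|h_j'-\bar h_j'|\le C\sqrt p\,e^{-p/2}$ and $|h_j'|\le1$ there. Hence $|\partial_r(\Delta-\bar\Delta)(r,t)|\le C|t|\sqrt p\,e^{-p/2}$. Put

$$D_0(z)=\bar\Delta(s,z),\qquad D_1(z)=\frac{\bar\Delta(s',z)-\bar\Delta(s,z)}{s'-s}.$$

It follows from (2) that $\|D_0\|+\|D_1\|\le C\sqrt p\,e^{-p/2}$.

*Step 2: Passage to a complex disc.* Let $R=\kappa p/\Lambda$, where $\kappa\in(0,1)$ is a small constant. Until $\kappa$ is fixed in Step 4, the constants $C$ do not depend on it. Each inequality holds once $\kappa$ is small enough and $p$ is then large enough.

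The function $\psi_j(z)=D_j(z)\operatorname{sinc}^3(z/p)$ has exponential type at most $C\Lambda$. Its $L^2(\mathbb R)$ norm is at most $Cp^3\|D_j\|$. By the Paley–Wiener theorem its Fourier transform is supported in $[-C\Lambda,C\Lambda]$, so

$$|\psi_j(z)|\le C\Lambda^{1/2}e^{C\Lambda|z|}\|\psi_j\|_{L^2}.$$

Since $R\le p$ and $|\operatorname{sinc}z|\ge1/2$ on the unit disc,

$$|D_0(z)|+|D_1(z)|\le Cp^5e^{-p/2+C\kappa p}\le e^{-p/3}\qquad(|z|\le R). \tag{9}$$

*Step 3: Iteration along a ray.* Apply Lemma 2 to $\bar g_1\bar h_1$ with radius $(1+\sigma_+)R$, and use the upper bound on each factor. We obtain $\zeta$ with $|\zeta|=1$ such that

$$|\bar g_1(r\zeta)|\ge e^{-C\kappa p},\qquad|\bar h_1(r\zeta)|\ge e^{-C\kappa p}\qquad(0\le r\le(1+\sigma_+)R).$$

Let $I=\{r\zeta:0\le r\le R\}$ and $\rho=\bar h_2/\bar h_1$. Fix $z\in I$ and write

$$\Phi(r)=\bar g_1(z)\bar h_1(rz),\qquad U(r)=\frac{\bar g_2(z)}{\bar g_1(z)}\,\rho(rz).$$

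Then

$$U(s)=1-\frac{D_0(z)}{\Phi(s)},\qquad U(s')=1-\frac{D_0(z)+(s'-s)D_1(z)}{\Phi(s')}.$$

Both $|\Phi(s)|$ and $|\Phi(s')|$ are at least $e^{-C\kappa p}$. Since $|\bar h_1'(z)|\le\Lambda e^{\Lambda|z|}$ everywhere, $|\Phi(s')-\Phi(s)|\le(s'-s)e^{C\kappa p}$. By (9),

$$|U(s)-1|\le e^{-p/4},\qquad|U(s')-U(s)|\le(s'-s)e^{-p/4}.$$

In particular $\rho(sz)\ne0$. With $q=s/s'$,

$$\left|\frac{\rho(s'z)}{\rho(sz)}-1\right|\le C(1-q)e^{-p/4}\qquad(z\in I). \tag{10}$$

Let $L=\lceil p/(1-q)\rceil$. Then

$$\rho(s'z)=\rho(s'q^Lz)\prod_{l=0}^{L-1}\frac{\rho(s'q^lz)}{\rho(sq^lz)} .$$

As $L(1-q)\le p+1$, the product is $1+O(pe^{-p/4})$ by (10). As $q^L\le e^{-p}$, we have $\Lambda|s'q^Lz|\le Cpe^{-p}$, so the first factor is $1+O(pe^{-p})$. These estimates are uniform in $q$. Hence

$$\bar g_2(z)/\bar g_1(z)=U(s')/\rho(s'z)=1+O(pe^{-p/4}).$$

The function $f=\bar g_1-\bar g_2$ therefore satisfies $|f|\le e^{-p/5}$ on $I$.

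*Step 4: Return to the real line.* On the disc $|z|\le R$ we have $|f|\le2e^{\kappa p}$. In this disc slit along $I$, the harmonic measure of $I$ is at least an absolute constant $\omega_0>0$ at all points with $|z|\le R/2$. The two-constants theorem (Ransford, 1995, Section 4.3) gives

$$\log|f(z)|\le-\omega_0p/5+\kappa p+\log2\qquad(|z|\le R/2).$$

Put $c_1=\omega_0/20$, and fix $\kappa\le c_1$ small enough for the preceding steps. Then $|f|\le e^{-2c_1p}$ for $|z|\le R/2$. Together with (7), this proves (3).

*Step 5: The Carleman sum.* Cauchy's estimates, (5), and (6) with $v=c_1$ give, for $0\le k\le p$,

$$|f^{(k)}(0)|\le e^{-2c_1p}\,k!\left(\frac{2\Lambda}{\kappa p}\right)^k\le e^{-2c_1p}C^kM_k\frac{p^k}{k!}\le e^{-c_1p}C^kM_k .$$

By (8), $|f^{(k)}|\le2C^kM_k$ on the real line. Apply Lemma 3 to $f(t/C)/2$ with $\nu=\lfloor c_1p\rfloor$. By (5), $T_\nu\ge(\nu/p)T_p\ge cT_\ell$. Hence $|f(t)|\le Ce^{-cT_\ell}$ for $|t|\le cT_\ell$. Adding the truncation error $Cpe^{-p}$ and using $p\ge T_\ell/2$ proves (4). □

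**Lemma 1.** *Let $(G_1,H_1)\in\mathcal G(b)\times\mathcal H(b)$, and let $(G_2,H_2)$ be admissible and $\varepsilon$-close to it. Put $Y=|u_1|+|\xi_1|$. There are constants $\varepsilon_0>0$ and $C_1\ge1$ such that, if $\varepsilon\le\varepsilon_0$, each $V\in\{u_1,\xi_1,u_2,\xi_2\}$ satisfies*

$$\Pr(|V|>C_1x)\le2\Pr(Y>x)+C\varepsilon\sqrt x\qquad(x\ge1).$$

*Proof.* Only $u_2$ and $\xi_2$ need an argument. Put $Y_j=u_j+s\xi_j$, and fix a smooth function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. Fourier inversion and the Cauchy–Schwarz inequality give

$$|E\chi(Y_1/x)-E\chi(Y_2/x)|\le C\sqrt x\,\|\Delta(s,\cdot)\|\qquad(x\ge1).$$

Since $|Y_1|\le(1+\sigma_+)Y$, it follows that

$$\Pr\{|Y_2|>2(1+\sigma_+)x\}\le\Pr(Y>x)+C\varepsilon\sqrt x .$$

We have $\Pr(|s\xi_2|\le2\sigma_+)\ge1/2$. Independence then gives $\Pr(|u_2|>v+2\sigma_+)\le2\Pr(|Y_2|>v)$ for all $v>0$, which proves the claim for $u_2$.

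Taking $x$ to be a large constant and $\varepsilon_0$ small, we deduce that $\Pr(|u_2|\le C)\ge1/2$. Hence $\Pr(|s\xi_2|>v+C)\le2\Pr(|Y_2|>v)$, which proves the claim for $\xi_2$. □

The next lemma is a standard kind of minimum modulus estimate.

**Lemma 2.** *Let $f$ be entire, with $f(0)=1$ and $|f(z)|\le e^{\Lambda|z|}$. For each $R>0$ there is $\zeta$ with $|\zeta|=1$ such that $|f(r\zeta)|\ge e^{-12\Lambda R}$ for $0\le r\le R$.*

*Proof.* Let $z_1,\dots,z_k$ be the zeros in $|z|\le2R$, with multiplicity. Jensen's formula on $|z|=4R$ gives $k\log2\le4\Lambda R$.

Write $f(z)=f_0(z)\prod_j(1-z/z_j)$. Each factor of the product has modulus at least one on $|z|=4R$, so $|f_0|\le e^{4\Lambda R}$ on that disc. The function $4\Lambda R-\log|f_0|$ is nonnegative and harmonic in $|z|<2R$, and $f_0(0)=1$. Harnack's inequality gives $\log|f_0|\ge-8\Lambda R$ for $|z|\le R$.

For real $r$ we have $|1-re^{\mathrm i\phi}/z_j|\ge|\sin(\phi-\arg z_j)|$. The mean of $\log|\sin|$ is $-\log2$. For some $\phi$, the product is therefore at least $2^{-k}\ge e^{-4\Lambda R}$ in modulus along the whole ray. □

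The last lemma is the argument of Bang (1953); see also Nazarov, Sodin and Volberg (2004).

**Lemma 3.** *Let $b_\nu<\infty$ and $f\in C^\nu(\mathbb R)$. Suppose that $\sup|f^{(k)}|\le M_k$ and $|f^{(k)}(0)|\le e^{-\nu}M_k$ for $0\le k\le\nu$. Then $|f(t)|\le e^{1-T_\nu/2}$ for $|t|\le T_\nu/(2e)$.*

*Proof.* Put $\Psi(t)=\max_{0\le k\le\nu}|f^{(k)}(t)|/(e^kM_k)$. Suppose that $\Psi(t_0)\le e^{-j}$, where $1\le j\le\nu$, and that $|t-t_0|\le1/(eb_j)$.

The terms of $\Psi(t)$ with $k\ge j$ are at most $e^{-j}$. For $k<j$, expand $f^{(k)}$ about $t_0$ with a remainder involving $f^{(j)}$. Since $M_{k+l}\le M_kb_j^l$ for $k+l\le j$,

$$|f^{(k)}(t)|\le\sum_{l=0}^{j-k}\frac{|t-t_0|^l}{l!}\,e^{k+l-j}M_{k+l}\le e^{k-j+1}M_k .$$

Thus $\Psi(t)\le e^{-(j-1)}$. Starting from $\Psi(0)\le e^{-\nu}$, induction gives $\Psi(t)\le e^{-j}$ for $|t|\le(T_\nu-T_j)/e$. Take $j=\lfloor T_\nu/2\rfloor$ and use $T_j\le j$. □

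### Proof of Theorem 2

*Two bounds for $W$.* Let $\Theta_m$ be the empirical law of the $\theta_i$. Its mean is $P*G$. Let $F$ be the distribution function of $P*G$, and put $v=F(1-F)$, so that $v(x)\le C(1+|x|)^{-4}$. Identifying $\Theta_m$ with its distribution function, we have by independence

$$E|\Theta_m(x)-F(x)|\le\min\{2v,(v/m)^{1/2}\}\le Cv^{2/3}m^{-1/3}.$$

Èbralidze's inequality states that $W^2(F_1,F_2)\le4\int|x|\,|F_1-F_2|\,dx$ (see Dedecker et al., 2015, equation (5)). Hence

$$EW^2(\Theta_m,P*G)\le Cm^{-1/3}. \tag{11}$$

Since $T_n\le n\le C\log(2m)$, the right side is $o(T_n^{-2})$ uniformly over designs.

Next, let two laws have third absolute moments at most $C$, and densities $p_1,p_2$ with $|p_1-p_2|\le\eta$. Leaving their common mass in place and splitting the integral at $|x|=\eta^{-1/4}$ gives

$$W^2\le2\int x^2|p_1-p_2|\,dx\le C\eta^{1/4}. \tag{12}$$

*Upper bound.* The quantile function of $\Theta_m$ equals $\theta_{(i)}$ on $((i-1)/m,i/m]$. By Jensen's inequality, the loss of $\hat\theta$ is at most $W^2(\hat P*\hat G^A,\Theta_m)$. Convolution with a common law does not increase $W$, and $EW^2(\hat P,P)\le C/m$. With (11),

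$$R_m(\hat\theta)\le C\,EW^2(P*\hat G^A,P*G)+Cm^{-1/3}\le C\,EW^2(\hat G^A,G)+Cm^{-1/3}. \tag{13}$$

We always have $W^2(\hat G^A,G)\le Cn^6$. This settles the case of bounded $N$, so let $N$ be large. The exceptional event of Proposition 1 contributes at most $Cn^6N^{-1/6}\le Cn^{-2}$.

Outside that event the pairs are $e^{-\ell}$-close with $\ell=\lfloor n/5\rfloor$, and $T_\ell\ge T_n/10$. Lemma 1 gives

$$\hat G(|u|>x)\le C(x^{-4}+e^{-\ell}\sqrt x)\qquad(x\ge1).$$

It follows that $\hat G^A$ has third absolute moment at most $C$, and that its characteristic function is within $Cn^{-12}$ of $\hat g$. The first fact suffices when $T_n$ is bounded.

Otherwise, take $T=cT_n\ge1$. By (4), the characteristic functions of $\hat G^A$ and $G$ differ by at most $C(e^{-cT_n}+n^{-12})$ on $[-T,T]$. Convolve both laws with the density proportional to $\operatorname{sinc}^6(Tx/6)$, whose characteristic function vanishes outside $[-T,T]$. Each law moves by at most $C/T$ in $W$, and the third moments stay bounded. Fourier inversion and (12) give

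$$W^2(\hat G^A,G)\le CT_n^{-2}+C\{T_n(e^{-cT_n}+n^{-12})\}^{1/4}\le CT_n^{-2}.$$

With (13), this proves the upper bound.

*Lower bound.* We take $\beta=0$ and construct two pairs that exchange a component between the effect and the error. Two classical devices are used. Products of sinc functions come from the Denjoy–Carleman theorem (Rudin, 1987, Chapter 19). Lattice laws with characteristic functions that agree on an interval come from Poisson summation (Feller, 1971, Chapter XIX).

*Step 1: Three laws.* Let $\nu=Ln$, where the integer $L\ge4$ is fixed in Step 4. Until then, constants do not depend on $L$. Put $T=T_\nu$, so that $1/b_1\le T\le\min(\nu,LT_n)$, and let

$$S(x)=\prod_{k\le\nu}\operatorname{sinc}(x/b_k).$$

Then $|x|^k|S(x)|\le M_k$ for $k\le\nu$, and $S(x)\ge5/6$ for $|x|\le1/T$. The probability density

$$f(x)=C_f\,T\operatorname{sinc}^2(Tx)\,S(x)^2$$

therefore has $C_f\le C$. Its characteristic function $\varphi$ vanishes for $|t|\ge4T$.

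Put $\Omega=8T\sigma_+/\sigma_-$ and $\lambda=2\pi/\Omega$. Let $X$ have density $f$. For $j=0,1$, let $X_j$ put mass $\lambda f(x)$ at each point $x$ of $\lambda(\mathbb Z+j/2)$. By Poisson summation, the Fourier transform of this measure is $\sum_l(-1)^{jl}\varphi(t+l\Omega)$, which equals $\varphi(t)$ for $|t|\le\Omega/2$. So $X_0$ and $X_1$ are proper symmetric random variables with the same variance. Their supports are at distance $\lambda/2$.

The integral of $T\operatorname{sinc}^2(Tx)$ is $\pi$, and so is $\lambda$ times its sum over either lattice. Thus each $V\in\{X,X_0,X_1\}$ satisfies $E\psi(V)\le C\sup(\psi S^2)$ for all $\psi\ge0$. With $\Lambda=eb_\nu\le\infty$, this gives

$$E|V|^k\le CM_k\quad(k\le\nu),\qquad EV^2\mathbf 1\{|V|>\Lambda\}\le Ce^{-2\nu}.$$

Let $\bar V$ be $V\mathbf 1\{|V|\le\Lambda\}$ plus an independent symmetric two-point variable that restores the variance of $V$. Then

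$$\|\bar V-V\|_2\le Ce^{-\nu},\qquad\|\bar V\|_k\le CM_k^{1/k}\quad\text{for all }k\ge1. \tag{14}$$

For $k>\nu$ we used $\Lambda^{k-\nu}M_\nu\le e^kM_k$.

*Step 2: Two pairs.* Fix an even density on $[-1,1]$ whose cube root is smooth on $\mathbb R$. Let $Z$ have this density rescaled to $[-\lambda/8,\lambda/8]$. With independent summands, put

$$u_j=\delta(\bar X_j+Z),\qquad\xi_j=\frac{\delta}{\bar\sigma}(\bar X_{1-j}+\bar X)+U,\qquad j=0,1 .$$

Here $\delta$ is a small constant, and $U$ is the symmetric two-point variable that makes $\operatorname{var}(\xi_j)=1$. Its law is the same for both $j$.

By (14), $\|u_j\|_k\le C\delta M_k^{1/k}$ and $\|\xi_j\|_k\le1+C\delta M_k^{1/k}$. Since $M_k^{1/k}\ge b_1>1$, we can fix $\delta$ so that the laws $(G_j,H_j)$ lie in $\mathcal G(b)\times\mathcal H(b)$. As $\lambda\ge c/\nu$, for large $L$ we have

$$W(G_0,G_1)\ge\delta(\lambda/2-\lambda/4-Ce^{-\nu})\ge\delta\lambda/8\ge c/(LT_n). \tag{15}$$

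*Step 3: Hellinger distance.* For $\sigma_-\le\sigma\le\sigma_+$, let $p_{j,\sigma}$ be the density of $u_j+\sigma\xi_j$. By construction,

$$p_{0,\bar\sigma}=p_{1,\bar\sigma}. \tag{16}$$

Let $p^\circ_{j,\sigma}$ be the density obtained on replacing $\bar X,\bar X_0,\bar X_1$ by $X,X_0,X_1$. Its characteristic function has the factor $\varphi(\delta\sigma t/\bar\sigma)$. Where this factor is nonzero, both $|\delta t|$ and $|\delta\sigma t/\bar\sigma|$ are at most $\Omega/2$. At these arguments $X_0$ and $X_1$ have the same characteristic function. Hence $p^\circ_{0,\sigma}=p^\circ_{1,\sigma}$ for all $\sigma$ in the range.

Let $w$ be the density of $\delta Z$. Then

$$\partial_\sigma p_{j,\sigma}(y)=-E\{\xi_j\,w'(y-\delta\bar X_j-\sigma\xi_j)\},$$

and the analogous formula holds for $p^\circ_{j,\sigma}$. By (14) and the Cauchy–Schwarz inequality, the two derivatives differ in $L^1$ by at most

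$$C(\|w'\|_{L^1}+\|w''\|_{L^1})e^{-\nu}\le C\nu^2e^{-\nu}.$$

Integrating from $\bar\sigma$ and using (16),

$$\|p_{0,\sigma}-p_{1,\sigma}\|_{L^1}\le C\nu^2e^{-\nu}|\sigma-\bar\sigma|. \tag{17}$$

Next, $p_{j,\sigma}(y)^{1/3}=\|w^{1/3}(y-\delta\bar X_j-\sigma\xi_j)\|_3$. The triangle inequality and Fubini's theorem give

$$\|p_{j,\sigma}^{1/3}-p_{j,\bar\sigma}^{1/3}\|_{L^3}\le|\sigma-\bar\sigma|\,\|\xi_j\|_3\,\|(w^{1/3})'\|_{L^3}\le C\nu|\sigma-\bar\sigma|. \tag{18}$$

For $x\ge y\ge0$,

$$(x^3-y^3)^2\le9x^4(x-y)^2\le9(x^6-y^6)^{1/2}(x^2-y^2)^{3/2}.$$

Apply this to the sixth roots of the two densities. The Cauchy–Schwarz inequality and (16)–(18) yield

$$\int(\sqrt{p_{0,\sigma}}-\sqrt{p_{1,\sigma}})^2\le9\|p_{0,\sigma}-p_{1,\sigma}\|_{L^1}^{1/2}\,\|p_{0,\sigma}^{1/3}-p_{1,\sigma}^{1/3}\|_{L^3}^{3/2}\le C\nu^{5/2}e^{-\nu/2}(\sigma-\bar\sigma)^2 .$$

*Step 4: Testing.* Sum the last bound over $\sigma=\sigma_1,\dots,\sigma_m$. Since $N\le e^n\le e^{\nu/4}$, the sum is at most $C\nu^{5/2}e^{-\nu/4}$. Fix $L$ so large that this is at most $1/4$ and (15) holds, for every $n\ge1$. The two laws of the data are then within $1/2$ in total variation. By Le Cam's two-point bound, every estimator $\tilde G$ satisfies

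$$\max_jE_jW^2(\tilde G,G_j)\ge W^2(G_0,G_1)/16\ge cT_n^{-2}.$$

Given a predictor, let $\tilde G$ be the empirical law of its coordinates. Its loss is at least

$$W^2(\tilde G,\Theta_m)\ge\tfrac12W^2(\tilde G,G_j)-W^2(\Theta_m,G_j).$$

With (11), this proves the lower bound for $m\ge m_0$. □

### Proof of Theorem 3

*Necessity.* The termwise minimum of $a$ and $b$ is a tail sequence, and its classes are contained in $\mathcal G(a)$ and $\mathcal H(b)$. If either condition fails, its sum $T_n$ is bounded along a subsequence of the designs. The lower bound of Theorem 2 then shows that $R_m^*(a,b)$ does not tend to zero.

*Sufficiency.* Proposition 1, Lemma 1 and (13) apply with the termwise maximum of $a$ and $b$. The exceptional event contributes $Cn^6N^{-1/6}\to0$. It is thus enough to prove that $W(G_1,G_2^A)\to0$ along every sequence, with $N\to\infty$, of pairs $(G_1,H_1)\in\mathcal G(a)\times\mathcal H(b)$ and admissible pairs $(G_2,H_2)$ that are $2N^{-1/4}$-close to them.

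By Lemma 1, all four sequences of laws are tight. From any subsequence, pass to a further one along which the laws converge weakly and the scales $s,s'$ of (2) converge. We use the same letters for the limits. The limits $G_1$ and $H_1$ retain their moment bounds. The error laws have bounded second moments, so $h_j$ and $h_j'$ converge locally uniformly.

By (2) and Fatou's lemma, the limits satisfy $\Delta(s,\cdot)=0$. They also satisfy $\Delta(s',\cdot)=0$ if $s<s'$, and $\partial_r\Delta(s,\cdot)=0$ if $s=s'$.

Near the origin none of the characteristic functions vanishes. There $\rho=h_2/h_1$ satisfies $\rho(st)=\rho(s't)$ in the first case and $\rho'=0$ in the second. In both cases $\rho=\rho(0)=1$ near zero. Hence $h_1=h_2$ and $g_1=g_2$ near zero.

Suppose that $\sum1/a_k=\infty$. Then $g_2$ is smooth near zero, so $G_2$ has the same moments as $G_1$. The even moments $m_{2k}$ of $G_1$ satisfy $\sum_km_{2k}^{-1/(2k)}\ge\sum_k1/a_{2k}=\infty$. By Carleman's theorem, such moments determine the law. Thus $G_1=G_2$.

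Suppose instead that $\sum1/b_k=\infty$. The same argument gives $H_1=H_2$, so $\{g_1(t)-g_2(t)\}h_1(st)=0$ for all $t$. If $h_1$ vanished on an interval, Lemma 3 applied to a translate of $h_1$, with $\nu\to\infty$, would give $h_1\equiv0$. This is impossible. So $g_1=g_2$ on a dense set, and again $G_1=G_2$.

Along the subsequence, the laws $G_1$ and $G_2^A$ therefore have the same weak limit. Their third absolute moments are bounded, as in the proof of Theorem 2. Their distance in $W$ thus tends to zero. □

### Proof of Theorem 4

We may take $N$ large. Put $P_1=P_0*\mathcal N(0,\tau^2)$. By the first inequality in (13),

$$R_m(\hat\theta)\le C\,EW^2(P_1*\hat G^A,P_1*G)+C\delta_m+Cm^{-1/3}.$$

We have $m^{-1/3}\le CN^{-1/3}$, and the exceptional event of Proposition 1 contributes at most $Cn^6N^{-1/6}$.

Outside that event, apply Proposition 2 with $\ell=\lfloor n/5\rfloor$. Here $p=\ell$, since $b_k/k^2$ is decreasing. By (3), $|\hat g-g|\le Ce^{-cn}$ for $|t|\le c\sqrt n$. Lemma 1 and Markov's inequality with the $n$th moment give $\hat G(|u|>A)\le Ce^{-cn}$. The same bound as for $\hat g$ therefore holds for the characteristic function of $\hat G^A$.

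The characteristic function of $P_1$ is at most $e^{-\tau^2t^2/2}$ in modulus. By Fourier inversion, the densities of $P_1*\hat G^A$ and $P_1*G$ differ by at most $Ce^{-cn}$. Both laws have bounded third absolute moments, so (12) bounds their squared distance by $Ce^{-cn}\le C(2+N)^{-c}$. □
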